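# Flat Minima of Convolution-Smoothed Quantile ReLU Networks: Minimax Guarantees at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolution smoothing was brought to quantile neural networks in the belief that flatter minima generalize better. Existing guarantees, however, concern global minimizers over networks of limited size and make no use of flatness. We prove that for the smoothed quantile loss, flatness controls generalization at every width. With $n$ observations and bandwidth $h$, a stationary point of sharpness $\mathcal S$ of a one-hidden-layer ReLU network uses only $O(1+nh\mathcal S)$ neurons that are linearly independent on the data, even without regularization. A local minimizer of a deep parallel ReLU network has $O(nh\mathcal S)$ nonzero branches under any positive weight decay. It follows that flat minima that fit the data yield the minimax rate, up to logarithms, over Besov balls and over variation balls in any dimension, and we show that such minima exist. The dependence on $h$ is optimal up to logarithms. The corresponding statements are false for the squared loss and for unregularized fully connected deep networks.

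## 1 Introduction

Quantile regression describes how covariates affect each part of the distribution of a response. Given $\tau\in(0,1)$ and i.i.d. copies $(x_i,y_i)_{i=1}^n$ of $(X,Y)\in\mathbb R^d\times\mathbb R$, its target is
$$f_\tau^*(x)=\inf\{y:\mathrm P(Y\le y\mid X=x)\ge\tau\}.$$
This function minimizes the expected pinball loss $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$. Fernandes et al. (2021) removed the kink of $\rho_\tau$ by convolving it with a kernel of bandwidth $h$. Luo, Wu and Wu (2026) trained ReLU networks on the smoothed loss and named the method ConquerNet. Their motivation was the flat minima hypothesis, according to which sharp minima generalize poorly (Hochreiter and Schmidhuber, 1997; Keskar et al., 2017).

Their theory leaves this motivation open. It shows that a global minimizer over a sparse class of tuned size keeps the minimax rate of the unsmoothed estimator. Networks used in practice often have more parameters than observations and are trained only to a local solution. Their objectives have minima that interpolate the noise as well as minima that estimate $f_\tau^*$.

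We ask whether flatness tells these minima apart, and show that it does. For one-hidden-layer networks and deep parallel networks of arbitrary width, every local minimizer satisfies
$$\text{squared error}\ \lesssim\ (\text{excess training loss})_+\ +\ \Lambda\,h\,(1+\text{sharpness}).\tag{1}$$
The factor $\Lambda$ does not depend on the width or on the size of the weights. For one hidden layer it is of order $d\log^2n$, and the out-of-sample version of (1) holds after redundant neurons are removed.

### 1.1 Related work

Convolution smoothing has been studied in linear models by Fernandes et al. (2021) and He et al. (2023). Besov rates for ReLU networks are due to Suzuki (2019) for the squared loss, Padilla et al. (2022) for the pinball loss, and Luo et al. (2026) for the smoothed loss. Zhang and Wang (2023) obtained near-minimax rates for deep parallel networks with tuned weight decay, and Parhi and Nowak (2023) did so for shallow networks over variation balls. These network results all concern global minimizers with explicit control of capacity.

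The closest results on flat minima use the squared loss and one hidden layer. Building on Mulayoff et al. (2021), Qiao et al. (2024) proved a near-minimax rate for $d=1$, in the interior of the support, for flat solutions that fit at least as well as the truth. For general $d$, Liang et al. (2025) bounded the generalization gap of flat solutions by about $n^{-1/(2d+4)}$ and proved a lower bound $n^{-2/(d+1)}$. Flatness therefore suffers from the curse of dimensionality under that loss. Unlike ours, the bounds of these two papers do not require stationarity. Wen et al. (2023) showed that flattest interpolants can memorize, and Vardhan et al. (2026) relate flatness to generalization in multi-index models. We know of no earlier minimax guarantee for flat minima of multivariate or deep networks.

Our mechanism has roots in classical quantile regression. A linear quantile fit with $p$ coefficients can be chosen to interpolate $p$ observations (Koenker and Bassett, 1978), and the number of interpolated points serves as the dimension of convex nonparametric fits (Koenker et al., 1994; Li et al., 2007). We prove a version of this principle for nonconvex problems of unbounded size. For deep branches we use two known facts: weight decay acts as a concave penalty (Zhang and Wang, 2023), and concave penalties give minimizers with at most $n$ active terms (Rao and Kreutz-Delgado, 1999; Nakhleh and Nowak, 2025). We replace $n$ by a quantity that sharpness controls. For one hidden layer there is no strict concavity, and we use the genericity of the design instead. Laurent and von Brecht (2018) used generic data to study piecewise linear landscapes.

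### 1.2 Contributions

(i) We prove that sharpness bounds the effective size of a ConquerNet solution (Theorem 3.3), and deduce (1) (Theorem 3.4). The results cover nondifferentiable points, and for deep networks also approximate local minimizers.

(ii) We show that flat, well-fitting solutions exist and that all of them are minimax up to logarithms. This holds over Besov balls for deep networks (Theorem 3.1) and over variation balls for shallow ones (Theorem 3.2).

(iii) We show that the order $h$ in (1) cannot be improved, and that (1) fails for the squared loss and for unregularized fully connected deep networks (Theorem 3.5).

Section 2 defines the networks and their sharpness, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

**Loss.** Let $Z$ have a bounded symmetric density $K$ supported in $[-1,1]$, such as the uniform or Epanechnikov kernel. The Gaussian kernel is treated in Remark 3.3. Put
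$$\ell_h(u)=\mathbb E\rho_\tau(u+hZ),\qquad \hat R_h(f)=\frac1n\sum_{i=1}^n\ell_h(y_i-f(x_i)),$$
so that $\hat R_0$ is the empirical pinball risk. For $h>0$ the loss $\ell_h$ is convex and $C^1$, and
$$\rho_\tau\le\ell_h\le\rho_\tau+h,\qquad \ell_h'=\tau\ \text{ on }[h,\infty),\qquad \ell_h'=\tau-1\ \text{ on }(-\infty,-h].\tag{2}$$

**Networks.** Write $\tilde x=(x^\top,1)^\top$ and $\sigma(t)=\max\{t,0\}$. A *branch* of depth $L$ is a scalar function
$$g_w(x)=A_L\,\sigma(A_{L-1}\cdots\sigma(A_1\tilde x))$$
with $W$ units in each hidden layer, where $w\in\mathbb R^P$ collects the entries of the matrices. Later layers can obtain biases by carrying a constant unit. A network of width $m$, with parameter $\theta=(b,w_1,\dots,w_m)$, and its objective are
$$f_\theta=b+\sum_{j=1}^mg_{w_j},\qquad J(\theta)=\hat R_h(f_\theta)+\gamma\|\mathbf w\|^2,\qquad \|\mathbf w\|^2=\sum_j\|w_j\|^2.$$
The parameters are unconstrained. We write $\mathcal F_m$ for the class of these functions and set
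$$\Lambda=PL\log^2n.$$

We treat two cases. The **deep** case is $L\ge3$ and $\gamma>0$. The **shallow** case is $L=2$, $W=1$ and $\gamma\ge0$. This is the usual network $b+\sum_ja_j\sigma(v_j^\top\tilde x)$, and it has $\Lambda\asymp d\log^2n$.

Let $r_i=y_i-f_\theta(x_i)$ and $\psi_i=\ell_h'(r_i)$. A shallow parameter $\theta$ is *stationary* if there are $\pi_{ij}\in[0,1]$, equal to $\mathbf 1\{v_j^\top\tilde x_i>0\}$ whenever $v_j^\top\tilde x_i\ne0$, such that for all $j$,
$$\sum_i\psi_i=0,\qquad \sum_i\psi_i\sigma(v_j^\top\tilde x_i)=2n\gamma a_j,\qquad a_j\sum_i\psi_i\pi_{ij}\tilde x_i=2n\gamma v_j.\tag{3}$$
By the chain rule for generalized gradients, this includes every Clarke stationary point, and hence every local minimizer.

**Definition 2.1 (Sharpness).** Let $e_b$ be the coordinate vector of the intercept. Define
$$\mathcal S(\theta)=\frac{2}{(3h)^2}\max_{\|\xi\|\le3h}\{J(\theta+\xi)-J(\theta)\},\qquad 
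\mathcal S_0(\theta)=\frac{J(\theta+3he_b)+J(\theta-3he_b)-2J(\theta)}{(3h)^2}.$$

The first quantity is the sharpness of Foret et al. (2021), scaled as a curvature. The second is the curvature along the intercept. Since $\mathcal S_0\le\mathcal S$, every upper bound in terms of $\mathcal S_0$ also holds with $\mathcal S$. Moreover, $\mathcal S_0$ depends only on $f_\theta$, so the rescalings of Dinh et al. (2017) do not change it.

**Errors.** Let $\bar f$ be $f$ clipped to $[-F,F]$, with $F$ as in Assumption 1 below. Let $\|\cdot\|_{\ell_2}$ and $\|\cdot\|_n$ be the population and empirical $L^2$ norms. We use
$$\mathcal E(f)=\max\{\|\bar f-f^*_\tau\|_{\ell_2}^2,\ \|\bar f-f^*_\tau\|_n^2\},\qquad 
\Gamma(\theta)=\hat R_h(f_\theta)-\hat R_h(f_\tau^*),\qquad k_t(\theta)=\#\{i:|r_i|<t\}.$$

In the deep case the estimator is $\hat f_\theta=f_\theta$. In the shallow case $\hat f_\theta$ is obtained by pruning. Among the neurons with $a_j\neq0$ and $(v_{j1},\dots,v_{jd})\ne0$, keep a maximal set whose values at $x_1,\dots,x_n$ are linearly independent. Then reset the output weights and intercept so that the fitted values are unchanged. Pruning does not affect the in-sample error. Some such step is needed out of sample when $\gamma=0$, because $J$ cannot see a neuron that is inactive on the data.

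## 3 Theory

We first state the minimax results, then the general bound behind them, and finally the lower bounds. The letters $c,C$ denote positive constants that never depend on $n$, $m$, $h$ or $\gamma$.

### 3.1 Minimax rate

**Assumption 1.** The observations are i.i.d., with $X\in[0,1]^d$ and $|Y|\le F$.

**Assumption 2.** On $(f_\tau^*(X)-\kappa,\,f_\tau^*(X)+\kappa)$, the conditional law of $Y$ has a density between $\underline p>0$ and $\bar p<\infty$, where $\kappa>0$.

**Assumption 3.** $X$ has a bounded density.

**Assumption 4.** $f_\tau^*$ lies in a fixed ball of the Besov space $B^s_{p,q}([0,1]^d)$, where $0<p,q\le\infty$ and $s>d/p$.

Heavy-tailed responses can be clipped to $[-F,F]$ before training. If $F\ge\|f_\tau^*\|_\infty+\kappa$, this changes neither $f_\tau^*$ nor Assumption 2.

**Theorem 3.1 (Deep networks).** *Suppose that Assumptions 1, 2 and 4 hold. Take $L=\lceil L_0\log n\rceil$, where $L_0$ and $W$ are sufficiently large constants, and let*
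$$h=\varepsilon_n:=n^{-\frac{2s}{2s+d}}\log^4n,\qquad 0<\gamma\le1/n,\qquad m\ge n^{\frac d{2s+d}}.$$
*Let $\Theta_M$ be the set of local minimizers of $J$ with $\mathcal S_0(\theta)\le M$ and $\Gamma(\theta)\le M\varepsilon_n$. There is a constant $M_0$ such that for large $n$, with probability at least $1-1/n$, every $M\ge M_0$ satisfies*
$$\Theta_M\ne\emptyset\qquad\text{and}\qquad\sup_{\theta\in\Theta_M}\mathcal E(f_\theta)\le CM\,n^{-\frac{2s}{2s+d}}\log^8n.$$

The theorem has no upper bound on the width, no bound on the weights, and no positive lower bound on $\gamma$. The flatness condition cannot be dropped: for large $m$ and small $\gamma$, the global minimizers of the same objective fit the noise and have $\mathcal E\ge c$ (Appendix A.6).

For shallow networks the natural class is the variation ball $\mathcal V(B)$. It is the uniform closure of the functions $\sum_ja_j\sigma(u_j^\top\tilde x)$ with $\|u_j\|=1$ and $\sum_j|a_j|\le B$.

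**Theorem 3.2 (Shallow networks).** *Suppose that Assumptions 1–3 hold, $d\ge2$ is fixed and $f_\tau^*\in\mathcal V(B)$. Let $h=\varepsilon_n:=n^{-\frac{d+3}{2d+3}}\log^2n$. There is a constant $M_0$ such that for large $n$, with probability at least $1-1/n$, the following hold for every $M\ge M_0$.*

*(a) For all $m$ and all $\gamma\ge0$, every stationary point with $\mathcal S_0(\theta)\le M$ and $\Gamma(\theta)\le M\varepsilon_n$ satisfies*
$$\mathcal E(\hat f_\theta)\le CM\,n^{-\frac{d+3}{2d+3}}\log^4n.$$

*(b) Such a point exists whenever $m\ge n^{d/(2d+3)}$ and $0\le\gamma\le\varepsilon_n$. If $\gamma=\varepsilon_n$, it can be chosen with $\mathcal S(\theta)\le M$.*

Both exponents are minimax for regression with Gaussian noise (Suzuki, 2019; Parhi and Nowak, 2023). They remain so here, because clipping the responses cannot add information. The exponent in Theorem 3.2 exceeds $1/2$ in every dimension.

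### 3.2 General upper bound

The next result holds for arbitrary responses and makes no assumption on the target.

**Theorem 3.3 (Sharpness bounds size).**

*(a) In the shallow case, for Lebesgue almost every $(x_1,\dots,x_n)$, the following holds simultaneously for all $y_1,\dots,y_n$, $h>0$, $\gamma\ge0$ and $m$. At every stationary point, the number of neurons of $\hat f_\theta$ is at most*
$$2k_h(\theta)+2\le18\,nh\,\mathcal S_0(\theta)+2.$$

*(b) In the deep case, for all data, every local minimizer has at most $9nh\,\mathcal S_0(\theta)$ nonzero branches. More generally, suppose that $J(\theta')\ge J(\theta)-\delta$ whenever $\|\theta'-\theta\|\le r$. Put*
$$G=\max_i\sum_j|g_{w_j}(x_i)|,\qquad t=\min\{1,\ r/\|\mathbf w\|,\ h/G\}.$$
*Then there is a set $A$ of at most $9nh\,\mathcal S_0(\theta)$ branches with*
$$\sum_{j\notin A}\|w_j\|^2\le\frac{3L\delta}{\gamma t^2}.$$

**Theorem 3.4 (Risk bound).** *Suppose that Assumptions 1–2 hold, and in the shallow case that $X$ has a density. With probability at least $1-8n^{-2}$, simultaneously for all $m$, $\gamma$ and $h\ge1/n$, every shallow stationary point or deep local minimizer satisfies*
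$$c_1\,\mathcal E(\hat f_\theta)\le\Gamma(\theta)+C_1\Lambda h\,(1+\mathcal S_0(\theta)).\tag{4}$$
*The constants depend only on $F,\kappa,\underline p$. Even without Assumption 2, the estimator $f=\hat f_\theta$ satisfies*
$$\big|\mathbb E\rho_\tau(Y-\bar f(X))-\hat R_0(\bar f)\big|\le C\sqrt{\Lambda h\,(1+\mathcal S_0(\theta))},\tag{5}$$
*where $C$ depends only on $F$.*

**Remark 3.1 (Step size).** Consider the shallow case with the uniform kernel. A twice differentiable minimum that is linearly stable for gradient descent with step size $\eta$ has $\lambda_{\max}(\nabla^2J)\le2/\eta$ (Qiao et al., 2024). Since $\partial_b^2J\ge k_h/(2nh)$, it has $k_h\le4nh/\eta$. Thus (4) and (5) hold at every stable minimum with $1/\eta$ in place of $\mathcal S_0$.

**Remark 3.2 (Adaptation).** The right side of (4) is observable up to a term that does not depend on $\theta$. In the setting of Theorem 3.1, take $m\ge n$ and $h=1/n$. Select a local minimizer that minimizes $\hat R_h(f_\theta)+C_1\Lambda h\mathcal S_0(\theta)$ to within $1/n$. The proof of Theorem 3.1 supplies a competitor with $\Gamma\le C\varepsilon_n$ and $h\mathcal S_0\le C\varepsilon_n$. By (4), the selected network attains the rate of Theorem 3.1 without tuning $m$, $h$ or $\gamma$ to $s$.

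**Remark 3.3 (Approximate minimizers).** In Theorem 3.3(b), suppose that $\delta\le\gamma t^2/(3Ln\sqrt{d+1})$. Since $|g_w|\le\sqrt{d+1}\,\|w\|^L$, the branches outside $A$ contribute at most $1/n$ in sup norm. Hence (4) and (5) still hold, with larger constants. This also covers the Gaussian kernel with bandwidth $h_0$. Conditioning that kernel on $[-h,h]$, with $h=Th_0$, changes the loss uniformly by at most $h_0e^{-T^2/2}$, and so adds at most twice this amount to $\delta$.

### 3.3 Lower bounds

**Theorem 3.5.** *Let $X$ be uniform on $[0,1]^d$ and independent of $Y$. Each of the following holds with probability tending to one.*

*(a) Bandwidth. Let $Y$ be uniform on $[-\tau,1-\tau]$ and $F=2$. In the deep case, let $W\ge3$, $0<\gamma\le n^{-8}$, $\Lambda/n\le h\le c$ and $m\ge nh/\Lambda$. Then some local minimizer has*
$$\mathcal S_0(\theta)\le C,\qquad\Gamma(\theta)<0,\qquad\mathcal E(f_\theta)\ge ch/\Lambda^2.$$

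*(b) Loss. Let $|Y|\le F$ and $C\log n\le d\le n$. Some shallow network of width $n$ interpolates the data, while the Hessian of $\frac1{2n}\sum_i(y_i-f_\theta(x_i))^2$ at that network has norm at most $C$.*

*(c) Architecture. Let $\tau=1/2$, let $Y$ be uniform on $[-1,1]$, and let $K$ be continuous. Take $\gamma=0$ and $\log n/n\le h\to0$. A fully connected ReLU network with three hidden layers has a local minimizer with*
$$\mathcal S_0(\theta)+\|\nabla^2J(\theta)\|\le C,\qquad\Gamma(\theta)<0,\qquad\|f_\theta-f_\tau^*\|_n^2\ge1/5.$$

Part (b) adapts the one-neuron-per-point constructions of Wen et al. (2023) and Liang et al. (2025).

**Remark 3.4.** The target in (a) is $f_\tau^*=0$, which lies in every Besov ball. Flatness therefore certifies the minimax rate only if $h\lesssim n^{-2s/(2s+d)}$, up to logarithms. This is the fourth power of the largest bandwidth that Luo et al. (2026) allow for constrained global minimizers.

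## 4 Discussion

The quantity that governs generalization is the product of bandwidth and sharpness. A larger bandwidth flattens an interpolating solution but does not improve it. At the bandwidth of Theorem 3.1, the curvature along the intercept separates the two kinds of solution: it is bounded for good minimizers and at least $1/(9h)$ for interpolating ones.

Our results classify solutions and do not show that a given algorithm reaches one that is flat and fits well. The shallow theorem requires exact stationarity. In the deep case, the upper bounds hold for both notions of sharpness, but existence is proved only for $\mathcal S_0$. Whether positive weight decay rules out the fully connected example of Theorem 3.5(c) remains open.

## A Proofs

We write $f^*=f_\tau^*$. The symbols $\mathbb E g$ and $\mathbb E_ng$ denote the population and sample means of a function $g(x,y)$.

### A.1 Auxiliary Lemmas

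**Lemma A.1.** *For any network with an unpenalized output intercept,*
$$\frac{k_{2h}(\theta)}{9nh}\le\mathcal S_0(\theta)\le\frac{k_{4h}(\theta)}{3nh}.$$

*Proof.* For $a\ge0$ we have $\rho_\tau(u+a)+\rho_\tau(u-a)-2\rho_\tau(u)=(a-|u|)_+$. Hence
$$9h^2\mathcal S_0(\theta)=\frac1n\sum_i\mathbb E_Z(3h-|r_i+hZ|)_+.$$
Each term is at most $3h$ and vanishes if $|r_i|\ge4h$. The map $r\mapsto\mathbb E|r+hZ|$ is even and convex, and equals $2h$ at $r=2h$. So each term with $|r_i|<2h$ is at least $h$. ∎

The next lemma is an offset symmetrization bound in the manner of Liang et al. (2015).

**Lemma A.2.** *Let $\mathcal G$ be a class of functions bounded by $B$. Suppose that on any $n$ points it has an $n^{-3}$-net in the maximum norm of size at most $e^H$, where $H\ge\log n$. For fixed $0<\lambda\le n$, with probability at least $1-2n^{-3}$, all $g\in\mathcal G$ satisfy*
$$|\mathbb E_ng-\mathbb Eg|\le\lambda(\mathbb Eg^2+\mathbb E_ng^2)+\frac{C_BH}{\lambda n}.$$

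*Proof.* Let $U=n\sup_g\{\mathbb Eg-\mathbb E_ng-\lambda(\mathbb Eg^2+\mathbb E_ng^2)\}$. Introduce an independent copy of the sample by Jensen's inequality, swap pairs of observations according to Rademacher signs $\xi_i$, and apply Cauchy–Schwarz. With $g_i=g(x_i,y_i)$ this gives
$$\mathbb Ee^{\lambda U}\le\mathbb E\sup_g\exp\Big(2\lambda\sum_i\xi_ig_i-2\lambda^2\sum_ig_i^2\Big).$$
For a fixed vector $(g_i)$, the exponential has mean at most one over the signs. Passing to the net changes the exponent by at most $4B+4$. Thus $\mathbb Ee^{\lambda U}\le e^{H+4B+4}$. Apply Markov's inequality, and repeat with $-\mathcal G$. ∎

**Lemma A.3.** *Under Assumptions 1–2, with probability at least $1-8n^{-2}$, for all $N\ge1$, $f\in\mathcal F_N$ and $0<t\le\kappa/2$,*
$$c\,\mathcal E(f)\le\hat R_0(f)-\hat R_0(f^*)+CN\Lambda/n,\tag{6}$$
$$\mathbb E_n\mathbf 1\{|y-f(x)|<t\}\le C\{t+\mathcal E(f)+N\Lambda/n\},\tag{7}$$
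$$|\mathbb E\rho_\tau(Y-\bar f(X))-\hat R_0(\bar f)|\le C\sqrt{N\Lambda/n}.\tag{8}$$
*Only (7) uses $\bar p$, and (8) needs only Assumption 1.*

*Proof.* All three claims are trivial if $N\Lambda>n$, so assume $N\Lambda\le n$.

A ReLU architecture with $Q$ parameters and $L$ layers has pseudodimension $O(QL\log Q)$ (Bartlett et al., 2019). So $\mathcal F_N$ and its clipped version have pseudodimension $V\le CNPL\log n$. A class with values in $[-F,F]$ and pseudodimension $V$ has, on any $n$ points, an $\epsilon$-net in the maximum norm of size at most $(1+2Fn/\epsilon)^V$ (Anthony and Bartlett, 1999, Theorem 12.2). Lemma A.2 therefore applies with $H=CN\Lambda$ to each of the classes
$$q=(\bar f-f^*)^2,\qquad g=\rho_\tau(y-\bar f)-\rho_\tau(y-f^*),\qquad\rho_\tau(y-\bar f).$$
By Sauer's lemma it also applies to the indicators
$$\mathbf 1\{|y-f|<t\}=\mathbf 1\{f+t>y\}\,\mathbf 1\{t-f>-y\},$$
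because $t\pm f\in\mathcal F_N$. We take a union bound over these four classes and over $N\le n$.

Assumption 2 gives $|f^*|\le F-\kappa$. It also shows that
$$\mathbb E[\rho_\tau(Y-f^*(X)-a)-\rho_\tau(Y-f^*(X))\mid X]=\int_0^a\{\mathrm P(Y\le f^*(X)+z\mid X)-\tau\}\,dz\tag{9}$$
is at most $Ca^2$ for all $a$, and at least $c_0a^2$ for $|a|\le2F$, where $c_0=\underline p\kappa/(4F)$. Hence $\mathbb Eg\ge c_0\mathbb Eq$. Also $g^2\le q$ and $q^2\le4F^2q$.

Lemma A.2 for $q$, with $\lambda=\min\{1,1/(8F^2)\}$, gives $\mathbb E_nq\le3\mathbb Eq+CH/n$. For $g$, with $\lambda=\min\{1,c_0/8\}$, it then gives
$$\tfrac12c_0\,\mathbb Eq\le\mathbb E_ng+CH/n.$$
Since $|y_i|\le F$, we have $\hat R_0(\bar f)\le\hat R_0(f)$, and (6) follows.

If $|f-f^*|>\kappa/2$ at a point, then $|\bar f-f^*|>\kappa/2$ there. Therefore
$$\mathrm P(|Y-f(X)|<t)\le2\bar pt+4\mathbb Eq/\kappa^2,$$
and Lemma A.2 with $\lambda=1/2$ gives (7). Finally, $\lambda=\sqrt{N\Lambda/n}$ gives (8). ∎

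**Lemma A.4.** *Suppose that Assumptions 1–2 hold. Let $\theta^\circ$ be a nonrandom parameter of width $N$ with $\|f_{\theta^\circ}\|_\infty\le C$. With probability at least $1-9n^{-2}$, the following holds for all $h,\gamma,\varepsilon$ such that*
$$\|f_{\theta^\circ}-f^*\|_{\ell_2}^2+\gamma\|\mathbf w^\circ\|^2+N\Lambda/n+h\le\varepsilon.$$
*The objective has a global minimizer $\theta$ at width $N$, and every such minimizer satisfies*
$$\Gamma(\theta)\le C\varepsilon,\qquad\gamma\|\mathbf w\|^2\le C\varepsilon,\qquad k_t(\theta)\le Cn(t+\varepsilon)\quad(0<t\le\kappa/2).$$
*Appending zero branches gives, at any width $m\ge N$, a local minimizer in the deep case and a stationary point in the shallow case.*

*Proof.* If $\gamma>0$, then $J$ is continuous and coercive, so a minimizer exists. In the shallow case with $\gamma=0$, absorb $|a_j|$ into $v_j$, and split according to the signs of the $a_j$ and the activation patterns. The attainable vectors of fitted values then form a finite union of polyhedral cones. This set is closed, so the coercive loss attains its minimum on it.

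By (2), the upper bound on (9), and Bernstein's inequality, $\Gamma(\theta^\circ)\le C\varepsilon$ with probability at least $1-n^{-2}$. Optimality then gives $\Gamma(\theta)+\gamma\|\mathbf w\|^2\le C\varepsilon$. By (2) and (6), $c\,\mathcal E(f_\theta)\le\Gamma(\theta)+C\varepsilon$. Adding these inequalities yields
$$c\,\mathcal E(f_\theta)+\gamma\|\mathbf w\|^2\le C\varepsilon,$$
and (7) bounds $k_t$.

In the shallow case, zero neurons satisfy (3). In the deep case, an added branch $w_j$ lowers the loss by at most $\sqrt{d+1}\,\|w_j\|^L$ and raises the penalty by $\gamma\|w_j\|^2$. Since $L\ge3$, the penalty dominates near zero, so local minimality is preserved. ∎

### A.2 Proof of Theorem 3.3

**Part (a).** The idea is to differentiate the stationarity equations with respect to the design. Stationary points need not vary smoothly with the design, so we differentiate algebraically.

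*Step 1: derivations.* There are countably many nonzero polynomials over the field $\mathbb Q(\tau)$, and each vanishes on a null set. So for almost every design, the $nd$ coordinates $x_{il}$ are algebraically independent over $\mathbb Q(\tau)$. Fix such a design.

For each pair $(i',l)$ there is a map $D:\mathbb R\to\mathbb R$ such that:

- $D(a+b)=Da+Db$ and $D(ab)=aDb+bDa$;
- $D$ vanishes on $\mathbb Q(\tau)$;
- $Dx_{i'l}=1$, and $D$ vanishes at every other coordinate of the design.

To construct it, extend the coordinates to a transcendence basis of $\mathbb R$ over $\mathbb Q(\tau)$ and take the formal partial derivative in $x_{i'l}$. In characteristic zero, a derivation extends to any algebraic extension (Lang, 2002, Chapter VIII, §5).

*Step 2: normalization.* Let $\theta$ be stationary. From now on $j$ ranges over the neurons with $a_j\ne0$ and $(v_{j1},\dots,v_{jd})\ne0$. All other neurons contribute constants. Put
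$$u_j=v_j/\|v_j\|,\qquad\chi_j=\operatorname{sign}(a_j),\qquad\Phi_{ij}=\sigma(u_j^\top\tilde x_i)=\pi_{ij}u_j^\top\tilde x_i.$$
The number of neurons of $\hat f_\theta$ is the rank of $\Phi$.

If $\gamma>0$, take the inner product of the third equation in (3) with $v_j$ and use the second equation. This gives $a_j^2=\|v_j\|^2$. Consequently, for $\gamma>0$ and also for $\gamma=0$,
$$\sum_i\psi_i\pi_{ij}\tilde x_i=2n\gamma\chi_ju_j,\qquad\text{and hence}\qquad\sum_i\psi_i\pi_{ij}u_j^\top\tilde x_i=2n\gamma\chi_j.\tag{10}$$

*Step 3: differentiation.* Let $I=\{i:|r_i|<h\}$. Fix $i'\notin I$ and $l\le d$, and apply the corresponding $D$ to the second identity in (10):
$$\sum_i(D\psi_i)\Phi_{ij}+\sum_i\psi_i(D\pi_{ij})\,u_j^\top\tilde x_i+(Du_j)^\top\sum_i\psi_i\pi_{ij}\tilde x_i+\psi_{i'}\pi_{i'j}u_{jl}=2n\chi_jD\gamma.$$
The first three terms simplify as follows.

- For $i\notin I$, (2) gives $\psi_i\in\{\tau,\tau-1\}$, so $D\psi_i=0$.
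- The second sum vanishes, because for each $i$ either $\pi_{ij}\in\{0,1\}$ or $u_j^\top\tilde x_i=0$.
- By the first identity in (10), the third term equals $n\gamma\chi_jD(\|u_j\|^2)=0$.

We are left with
$$\psi_{i'}\,\pi_{i'j}u_{jl}=2n(D\gamma)\chi_j-\sum_{i\in I}(D\psi_i)\Phi_{ij}\qquad\text{for all }j.$$
The coefficients $D\gamma$ and $D\psi_i$ do not depend on $j$, and $\psi_{i'}\ne0$. Let $V$ be the span of $(\chi_j)_j$ and the rows of $\Phi$ indexed by $I$. Then $\dim V\le k_h+1$, and
$$(\pi_{i'j}u_{jl})_j\in V\qquad\text{for all }i'\notin I,\ l\le d.\tag{11}$$

*Step 4: the biases.* Choose $e\in\mathbb R^d$ such that $\beta_j=\sum_{l\le d}e_lu_{jl}$ is nonzero for every $j$. Let $T$ be the diagonal matrix with entries $u_{j,d+1}/\beta_j$. By (11), $(\pi_{i'j}\beta_j)_j\in V$, so $(\pi_{i'j}u_{j,d+1})_j\in TV$. Therefore, for $i'\notin I$,
$$(\Phi_{i'j})_j=\sum_{l\le d}x_{i'l}\,(\pi_{i'j}u_{jl})_j+(\pi_{i'j}u_{j,d+1})_j\in V+TV.$$
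The remaining rows lie in $V$. Thus $\operatorname{rank}\Phi\le2k_h+2$, and Lemma A.1 finishes part (a).

**Part (b).** Now let $I=\{i:|r_i|<2h\}$. Take an extreme point $z$ of the nonempty polytope
$$\Big\{z\in[-1,1]^m:\ \sum_jz_jg_{w_j}(x_i)=0\ \text{ for all }i\in I\Big\}.$$
The set $A=\{j:|z_j|<1\}$ has at most $|I|$ elements. Otherwise a nonzero solution of the equations would be supported on $A$, and $z$ could be moved along it in both directions. By Lemma A.1, $|A|\le9nh\mathcal S_0(\theta)$.

Define $\theta_\pm$ by replacing each $w_j$ with $(1\pm tz_j)^{1/L}w_j$. Then $\|\theta_\pm-\theta\|\le t\|\mathbf w\|\le r$, and homogeneity gives
$$f_{\theta_\pm}=f_\theta\pm t\sum_jz_jg_{w_j}.$$
Residuals in $I$ do not move. Every other residual moves by at most $tG\le h$, so it stays in a half-line on which $\ell_h$ is affine. Hence
$$\hat R_h(f_{\theta_+})+\hat R_h(f_{\theta_-})=2\hat R_h(f_\theta).$$

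For $\alpha=2/L\le2/3$ and $|a|\le1$, all binomial coefficients $\binom{\alpha}{2k}$ with $k\ge1$ are negative, so
$$(1+a)^\alpha+(1-a)^\alpha-2\le-\alpha(1-\alpha)a^2\le-\frac{2a^2}{3L}.$$
It follows that
$$-2\delta\le J(\theta_+)+J(\theta_-)-2J(\theta)\le-\frac{2\gamma t^2}{3L}\sum_{j\notin A}\|w_j\|^2.$$
This is the general claim. At a local minimizer we may take $\delta=0$ and some $r>0$, which gives $w_j=0$ for $j\notin A$. ∎

### A.3 Proof of Theorem 3.4

By Theorem 3.3, almost surely $\hat f_\theta\in\mathcal F_N$ for some
$$1\le N\le18nh\mathcal S_0(\theta)+2\le18nh(1+\mathcal S_0(\theta)).$$
The functions $\hat f_\theta$ and $f_\theta$ agree on the sample, so (2) gives $\hat R_0(\hat f_\theta)-\hat R_0(f^*)\le\Gamma(\theta)+h$. Now (6) yields (4), and (8) yields (5). ∎

### A.4 Proof of Theorem 3.1

Here $P\asymp L\asymp\log n$, so $\Lambda\asymp\log^4n$. The upper bound follows from (4).

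For existence, let $N=\lceil n^{d/(2s+d)}\rceil$. We use the approximant constructed by Suzuki (2019, Lemma 1 and the proof of Proposition 1, with $r=\infty$). Under Assumption 4, $f^*$ is within $CN^{-s/d}$ in sup norm of a sum
$$\sum_{j\le N}\alpha_j\check M(2^{l_j}x-z_j).$$
Here $|\alpha_j|$, $2^{l_j}$ and $\|z_j\|$ are at most $N^C$. The function $\check M$ is a ReLU network of depth $O(\log N)$ whose width and weights are bounded by constants.

Each summand is a branch of depth $L$ and width $W$: carry one constant unit, and pad the depth using $t=\sigma(t)-\sigma(-t)$. The product of the Frobenius norms of its layers is at most $C^LN^C$. Rescaling the layers to have equal norms leaves the function unchanged and gives
$$\|w_j^\circ\|^2\le L(C^LN^C)^{2/L}\le CL.$$
Thus $\gamma\|\mathbf w^\circ\|^2\le CNL/n$, and Lemma A.4 applies with $\varepsilon=C\varepsilon_n$ for every $h\le\varepsilon_n$. Together with Lemma A.1, it gives a local minimizer at each width $m\ge N$ with
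$$\Gamma\le C\varepsilon_n,\qquad h\mathcal S_0\le C\varepsilon_n.$$
Taking $h=\varepsilon_n$ completes the proof. ∎

### A.5 Proof of Theorem 3.2

Part (a) follows from (4), since $\Lambda\asymp\log^2n$.

For (b), let $N=\lceil n^{d/(2d+3)}\rceil$. By Siegel and Xu (2024), every $f^*\in\mathcal V(B)$ is within $CN^{-1/2-3/(2d)}$ in $L^2([0,1]^d)$ of a network with $N$ neurons and $\sum_j|a_j|\|v_j\|\le C$. Balancing each neuron gives $\|\mathbf w^\circ\|^2\le C$. By Assumption 3, Lemma A.4 applies with $\varepsilon=C\varepsilon_n$. Together with Lemma A.1, it gives a stationary point $\theta$ with $\Gamma\le C\varepsilon_n$ and $\mathcal S_0\le C$.

It remains to bound $\mathcal S$ when $\gamma=h=\varepsilon_n$. In this case Lemma A.4 gives $\|\mathbf w\|\le C$, and (3) gives $|a_j|=\|v_j\|$.

Perturb $(b,a_j,v_j)$ by a vector $(\beta,\alpha_j,\nu_j)$ of total norm at most $3h$. By Cauchy–Schwarz, the $i$th fitted value changes by an amount $\Delta_i$ with $|\Delta_i|\le C_2h$. Write
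$$\Delta_i=\beta+\sum_j\{\alpha_j\sigma(v_j^\top\tilde x_i)+a_j\pi_{ij}\nu_j^\top\tilde x_i\}+e_i.$$
The remainder satisfies
$$|e_i|\le\sum_j|\alpha_j||\nu_j^\top\tilde x_i|+\sum_j|a_j||\nu_j^\top\tilde x_i|\,\mathbf 1\{|v_j^\top\tilde x_i|\le|\nu_j^\top\tilde x_i|\}.$$
By (2),
$$\ell_h(r_i-\Delta_i)-\ell_h(r_i)\le-\psi_i\Delta_i+|\Delta_i|\,\mathbf 1\{|r_i|<h+|\Delta_i|\}.$$
By (3), the linear terms in the loss cancel those in the penalty. Hence $J$ increases by at most
$$\frac1n\sum_i|e_i|+\frac{C_2h}{n}\,k_{(1+C_2)h}(\theta)+9\gamma h^2.$$
By Lemma A.4, the last two terms are at most $Ch^2$.

For a unit vector $u$ we have $\mathrm P(|u^\top\tilde X|\le t)\le Ct$. Indeed, if the first $d$ coordinates of $u$ have norm at least $1/(4\sqrt d)$, this follows from Assumption 3. Otherwise $|u^\top\tilde X|\ge1/2$. Slabs form a VC class, so Lemma A.2 gives, with probability at least $1-2n^{-3}$ and for all unit $u$ and all $t\ge0$,
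$$\mathbb E_n\mathbf 1\{|u^\top\tilde x|\le t\}\le C(t+\log n/n).$$
Using $|a_j|=\|v_j\|$, we conclude that
$$\frac1n\sum_i|e_i|\le Ch^2+C\sum_{j:a_j\ne0}|a_j|\|\nu_j\|\Big(\frac{\|\nu_j\|}{\|v_j\|}+\frac{\log n}n\Big)\le Ch^2+\frac{Ch\log n}n\le Ch^2.$$
Thus $\mathcal S(\theta)\le C$. ∎

### A.6 Proof of Theorem 3.5

In (a) and (c) we have $f^*=0$. Let $t$ and $t_i$ denote the first coordinates of $x$ and $x_i$. With probability $1-O(1/n)$, the $t_i$ are at least $\delta=n^{-3}$ apart.

**Part (a).** Let $N=\lceil nh/\Lambda\rceil$. Apply Lemma A.4 with $\theta^\circ=0$ and $\varepsilon=3h$. Together with Lemma A.1, it gives a local minimizer $\theta$ that is globally optimal at width $N$ and has $\mathcal S_0\le C$.

With probability tending to one, at least $N$ observations have $|y_i|\ge1/4$. For each of $N$ such observations, the function
$$y_i\,\delta^{-1}\{\sigma(t-t_i+\delta)-2\sigma(t-t_i)+\sigma(t-t_i-\delta)\}$$
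is a branch of squared norm at most $Cn^6$. It equals $y_i$ at $x_i$ and vanishes at the other inputs. It lowers the $i$th loss by at least $\min\{\tau,1-\tau\}/4-h\ge c$. Comparing $\theta$ with the sum of these branches gives
$$\Gamma(\theta)\le-cN/n+CNn^{-2}\le-c_2N/n.$$

Since $F\ge1+h$, clipping does not increase $\hat R_h$. By convexity,
$$c_2N/n\le\mathbb E_ng,\qquad\text{where }g(x,y)=\ell_h'(y)\,\bar f_\theta(x).$$
For $h\le\min\{\tau,1-\tau\}$ we have $\mathbb E\ell_h'(Y)=\tau-\mathrm P(Y+hZ<0)=0$. Hence $\mathbb Eg=0$, and also $g^2\le\bar f_\theta^{\,2}$. Lemma A.2, with the nets from the proof of Lemma A.3, gives
$$c_2N/n\le2\lambda\,\mathcal E(f_\theta)+\frac{C_3N\Lambda}{\lambda n}.$$
Take $\lambda=2C_3\Lambda/c_2$. This is at most $n$, because $\Lambda\le nh$ and $h$ is below a small constant. We obtain $\mathcal E(f_\theta)\ge cN/(n\Lambda)\ge ch/\Lambda^2$.

The same branches justify the comment after Theorem 3.1. If $m\ge n$ and $\gamma\le n^{-8}$, one branch per observation gives $\min J\le h+C/n$. When $h\to0$, every global minimizer therefore has $\|\bar f_\theta\|_n\ge\hat R_0(0)-\hat R_0(\bar f_\theta)\ge c$.

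**Part (b).** Let $z_i=x_i-\frac12\mathbf 1$. By Hoeffding's inequality and $d\ge C\log n$, with probability tending to one, $\|z_i\|^2\ge d/16$ and $z_i^\top z_j\le d/32$ for all $i\ne j$. Define $v_i$ by
$$v_i^\top\tilde x=z_i^\top(x-\tfrac12\mathbf 1)/d-3/64.$$
This lies in $[1/64,1/4]$ at $x_i$ and is at most $-1/64$ at the other inputs. With $b=0$ and $a_i=y_i/(v_i^\top\tilde x_i)$, the network interpolates.

We have $\nabla_\theta f_\theta(x_i)=e_b+\zeta_i$, where the $\zeta_i$ are mutually orthogonal and $\|\zeta_i\|^2\le Cd$. Since the residuals vanish, the Hessian is $\frac1n\sum_i(e_b+\zeta_i)(e_b+\zeta_i)^\top$. Its norm is at most $2+Cd/n$.

**Part (c).** Let $T=\{i:y_i<0\}$, and consider
$$f_\theta(x)=b+a\,\sigma\Big(\mu-2\sum_{i\in T}\sigma\big(1-2|t-t_i|/\delta\big)\Big),\qquad\mu=1.$$
Since $|u|=\sigma(u)+\sigma(-u)$, this is a fully connected network with three hidden layers.

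At inputs outside $T$, every second-layer preactivation is at most $-1$. At inputs in $T$, the third-layer preactivation equals $-1$. These signs persist under small perturbations of all parameters, including the zero weights. Near $\theta$, the fitted values are therefore $b$ on $T$ and $b+a\mu$ off $T$, and
$$J=\phi_1(b)+\phi_2(b+a\mu),\qquad\phi_1(u)=\frac1n\sum_{i\in T}\ell_h(y_i-u),\qquad\phi_2(u)=\frac1n\sum_{i\notin T}\ell_h(y_i-u).$$
Choose $b$ to minimize $\phi_1$ and $b+a$ to minimize $\phi_2$. Then $\theta$ is a local minimizer. By the law of large numbers and $h\to0$, we have $b\to-1/2$ and $b+a\to1/2$ in probability. Consequently $\Gamma(\theta)\to-1/8$ and $\|f_\theta\|_n^2\to1/4$.

By Lemma A.2, with probability tending to one, every interval of length $8h$ contains at most $Cnh$ responses. Lemma A.1 then gives $\mathcal S_0\le C$. The same count gives $\phi_1'',\phi_2''\le C$. Since $\phi_2'(b+a)=0$ and $a$ is bounded, $\|\nabla^2J(\theta)\|\le C$. ∎
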